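\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\BR}{\mathbf{BR}}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Stability in Stackelberg Security Hypergames: Counterexamples and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Cheng, Chen, and Hong on single-leader-multiple-followers (SLMF) security games. It asserts that a strong Stackelberg equilibrium with misperception is a hyper Nash equilibrium (HNE) whenever a certain linear system is solvable. The theorem cannot be proved at full strength, because it is false. It fails with one follower and two targets, and with two followers the leader's Stackelberg strategy may belong to no HNE at all. We then give short proofs of corrected statements, assuming that coverage helps the leader and hurts the followers. The leader's Stackelberg strategy belongs to a HNE if all followers have the same set of best targets against it. An equilibrium in which all followers attack a single target is a HNE exactly when that target stays a best target under full coverage. For almost all games, this determines exactly when the original conclusion holds under the original hypothesis.
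\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ecurity} games model a defender who spreads a limited resource over targets that attackers may strike. In the Stackelberg version, the defender is a leader who commits first, and the attackers are followers who respond \cite{kiekintveld,korzhyk}.

The followers may be wrong about their own payoffs, either by accident or because the leader has misled them. Cheng, Chen, and Hong \cite{cheng} describe these two situations by the misperception strong Stackelberg equilibrium (MSSE) and the deception strong Stackelberg equilibrium (DSSE). They regard such an outcome as stable if it is also a hyper Nash equilibrium (HNE), since nobody then sees an action that contradicts the game as they perceive it. Their main result \cite[Theorem 2]{cheng} says that a MSSE is a HNE if a linear system, denoted by $\SOL$, has a solution. Their stability theorem for deception and their four corollaries are derived from it.

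Our motivation was to simplify the proof of this result. That aim cannot be met for the statement as published, which is false. We therefore disprove it, locate the faulty steps, and prove corrected statements by elementary arguments.

\noindent\textbf{Related Works:} The closest work is that of Korzhyk \emph{et al.} \cite[Section 3]{korzhyk}. For one attacker who strikes one target, and defense schedules closed under taking subsets, they prove that every Stackelberg \emph{strategy} of the defender is a Nash strategy. They do not claim this for the Stackelberg \emph{profile}. Their proof passes through minimax strategies of an auxiliary zero-sum game, and \cite{cheng} follows that route. They also show that the result can fail when the attacker strikes several targets \cite[Section 4]{korzhyk}. Attack sets, and the idea that coverage outside the attack set is wasted, go back to Kiekintveld \emph{et al.} \cite{kiekintveld}.

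For general games, commitment to mixed strategies is analyzed in \cite{stengel,conitzer}, where the leader's problem is split according to the follower's pure response. For generic games with one follower, Bulinski \emph{et al.} \cite{bulinski} show that the optimal commitment is mixed exactly when it leaves the follower indifferent. Part 1) of our Theorem \ref{th:4} adapts that dichotomy to the present model.

The coincidence of Stackelberg and Nash or hyper Nash equilibria in three-level games is studied in \cite{xu,xin}. A condition similar to $\SOL$ appears in the Bayesian model of \cite{zhang}, which we do not examine. We know of no earlier correction of \cite[Theorem 2]{cheng}.

\noindent\textbf{Contributions:} Assuming that coverage helps the leader and hurts the followers, we obtain the following.
\begin{itemize}
\item We refute \cite[Theorem 2]{cheng}, both as stated and in the weaker form that concerns only the leader's strategy.
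\item We prove the weaker form when the followers have a common attack set at the MSSE. The proof consists of one perturbation and one explicit formula. It uses no minimax theorem, auxiliary game, or linear system.
\item We characterize when a MSSE or DSSE with a single attacked target is a HNE. For almost all games, a MSSE satisfies the hypothesis of \cite[Theorem 2]{cheng} only in this case.
\end{itemize}

Section II recalls the model, and Section III presents the counterexamples. Section IV states the corrected stable conditions, Section V treats generic payoffs, and Section VI concludes. Table \ref{ta:1} lists the main symbols. Numbered statements of \cite{cheng} refer to its arXiv version. Its existence and robustness theorems are outside our scope.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.2}
\caption{Important Notations}\label{ta:1}
\centering
\begin{tabular}{|l|l|}
\hline Notation & Description\\
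\hline $x$, $y_i$ & Allocations of the leader and of follower $i$.\\
\hline $Y^k$ & Total attack on target $t_k$.\\
\hline $d_k$, $a_{ik}$ & Leader's gain and follower $i$'s loss from coverage.\\
\hline $v_k(x)$, $g_i(x,k)$ & Their payoffs per unit of attack on $t_k$.\\
\hline $\Gamma_i(x)$ & Attack set of follower $i$.\\
\hline $e_k$ & The $k$th unit vector.\\
\hline $\supp$ & Set of indices of nonzero coordinates.\\
\hline
\end{tabular}
\end{table}

\section{Security Game and Hypergame}

This section restates the model of \cite{cheng} in compact notation.

\subsection{SLMF Stackelberg Security Game}

There are targets $t_1,\dots,t_K$, a leader with resource $R_l>0$, and followers $i\in\mathbf P=\{1,\dots,n\}$ with resources $R_i>0$. The strategy sets are
\begin{align*}
\Omega_l&=\{x\in\mathbb R^K_{\geqslant0}:\textstyle\sum_k x^k=R_l\},\\
\Omega_i&=\{y_i\in\mathbb R^K_{\geqslant0}:\textstyle\sum_k y_i^k=R_i\}.
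\end{align*}
Write $\by=(y_1,\dots,y_n)\in\mathbf\Omega_f=\prod_i\Omega_i$ and $Y^k=\sum_iy_i^k$. Target $t_k$ is \emph{covered} if $x^k>0$ and \emph{attacked} if $Y^k>0$. A strategy is \emph{pure} if it uses only one target, and $\by$ is pure if every $y_i$ is.

The leader has unit payoffs $U_l^c(t_k)$ and $U_l^u(t_k)$, with and without coverage. Put $d_k=U_l^c(t_k)-U_l^u(t_k)$. Its utility is
\[
U_l(x,\by)=\sum_kY^kv_k(x),\quad v_k(x)=R_lU_l^u(t_k)+d_kx^k.
\]

\subsection{Misperception and Deception}

The followers' unit payoffs depend on a parameter with true value $\theta_0$, which they observe as $\theta'\in\Theta\subseteq\mathbb R^m$. Put $a_{ik}=U_i^u(\theta',t_k)-U_i^c(\theta',t_k)$. Follower $i$ maximizes
\begin{align*}
U_i(x,y_i,\theta')&=\textstyle\sum_ky_i^k\,g_i(x,k),\\
g_i(x,k)&=R_lU_i^u(\theta',t_k)-a_{ik}x^k.
\end{align*}
Its \emph{attack set} is $\Gamma_i(x)=\argmax_kg_i(x,k)$. We omit $\theta'$ from $a_{ik}$, $g_i$, and $\Gamma_i$. Let $\BR(x,\theta')$ be the set of $\by$ in which every $y_i$ maximizes $U_i(x,\cdot,\theta')$.

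\begin{mydef}
A MSSE at $\theta'$ is a pair $(x,\by)$ that maximizes $U_l$ subject to $x\in\Omega_l$ and $\by\in\BR(x,\theta')$. A DSSE is a maximizer $(x,\by,\theta^*)$ of the same problem when $\theta'$ also ranges over $\Theta$.
\end{mydef}

A MSSE exists by compactness, and a DSSE is a MSSE at $\theta^*$. The next two assumptions are Assumptions 3 and 4 of \cite{cheng}.

\begin{assumption}\label{as:1}
$d_k>0$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:2}
$a_{ik}>0$ for all $i$, $k$, and $\theta'\in\Theta$.
\end{assumption}

Call $t_k$ \emph{dominant} at $\theta'$ if
\begin{equation}\label{eq:dom}
U_i^c(\theta',t_k)\geqslant U_i^u(\theta',t_j),\quad\forall i\in\mathbf P,\ j\neq k.
\end{equation}
Equivalently, $k\in\Gamma_i(R_le_k)$ for all $i$: every follower is willing to attack $t_k$ even when it receives the leader's whole resource.

There are three further assumptions in \cite{cheng}. The set $\Theta$ is compact and convex, has nonempty interior, and contains $\theta_0$; the payoffs are differentiable in $\theta'$; and some target is dominant at $\theta_0$. Our theorems do not need them.

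\subsection{Hypergame}

In the hypergame of \cite{cheng}, the followers take $\theta'$ to be the truth, and the leader knows this. Only the resulting equilibrium notion \cite[Definition 5]{cheng} matters here.

\begin{mydef}
A profile $(x,\by)$ is a HNE at $\theta'$ if $\by\in\BR(x,\theta')$ and $x$ maximizes $U_l(\cdot,\by)$ on $\Omega_l$. We call $x$ a HNE strategy if $(x,\bz)$ is a HNE for some $\bz\in\mathbf\Omega_f$.
\end{mydef}

\section{Equilibrium Analysis}

In this section, we test the stability claims of \cite{cheng} against the usual support criterion.

\begin{lemma}\label{le:1}
We have $\by\in\BR(x,\theta')$ if and only if $\supp y_i\subseteq\Gamma_i(x)$ for all $i$. In that case, $(x,\by)$ is a HNE if and only if $\supp x\subseteq\argmax_kd_kY^k$.
\end{lemma}

\noindent\textbf{Proof:} The maximizers of a linear function on a simplex are the points supported on its largest coefficients. The coefficient of $y_i^k$ in $U_i$ is $g_i(x,k)$, and that of $x^k$ in $U_l$ is $d_kY^k$.\hfill$\square$

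\smallskip
The set $\SOL(\by,\theta')$ of \cite{cheng} consists of the pairs $(\by',\lambda)$ with $\by'\in\mathbf\Omega_f$, $\lambda>0$, $\supp y'_i\subseteq\supp y_i$ for all $i$, and\footnote{This is the form used in \cite[Appendix A]{cheng}. The matrix displayed in \cite[Section IV]{cheng} has $a_{1k}$ in place of $a_{ik}$. The two forms agree in both of our examples.}
\begin{equation}\label{eq:sol}
\textstyle\sum_ia_{ik}(y'_i)^k=\lambda d_kY^k,\quad k=1,\dots,K.
\end{equation}
The two claims in question are as follows.

\smallskip
\noindent\textbf{Claim M} \cite[Theorem 2]{cheng}. Under Assumptions \ref{as:1} and \ref{as:2}, every MSSE $(x,\by)$ with $\SOL(\by,\theta')\neq\emptyset$ is a HNE.

\smallskip
\noindent\textbf{Claim D} \cite[Theorem 3]{cheng}. Assume also the conditions on $\Theta$ and on differentiability. If the leader can trick the followers into attacking a target with the largest $U_l^c$, the resulting DSSE is a HNE.

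\begin{example}\label{ex:1}
Let $n=1$, $K=2$, $R_l=R_1=1$, $\Theta=[-1,1]$, and $\theta_0=-1$, with the following payoffs.
\[
\begin{array}{c|cc|cc}
 &U_l^c&U_l^u&U_1^c&U_1^u\\ \hline
t_1&2&1&\theta'-1&\theta'\\
t_2&1&0&0&1
\end{array}
\]
All five assumptions of \cite{cheng} hold. Since $a_{1k}=d_k=1$, we have $(\by,1)\in\SOL(\by,\theta')$ for every $\by$. For $x=(s,1-s)$,
\begin{align*}
v_1(x)&=1+s,& g_1(x,1)&=\theta'-s,\\
v_2(x)&=1-s,& g_1(x,2)&=s.
\end{align*}
An attack on $t_2$ gives the leader at most $1$. An attack on $t_1$ requires $s\leqslant\theta'/2$, so it gives at most $3/2$, with equality only if $\theta'=1$ and $s=1/2$. Hence
\[
x=(1/2,1/2),\qquad y_1=(1,0)
\]
is the unique MSSE at $\theta'=1$ and, with $\theta^*=1$, the unique DSSE. It is not a HNE, because against $y_1$ the strategy $(1,0)$ earns $2>3/2$.
\end{example}

Thus Claim M is false. So are Corollaries 1--3 of \cite{cheng} and, on resetting $\theta_0=1$, Corollary 4. In \cite[Appendix B]{cheng}, ``trick'' means that the followers attack the target in the outcome for some $\theta'\in\Theta$. Example \ref{ex:1} also refutes Claim D in that sense.

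In view of \cite{korzhyk}, one might read Claim M as saying only that $x$ is a HNE strategy. The next example excludes this reading too.

\begin{example}\label{ex:2}
Fix $\theta'=1$ in Example \ref{ex:1}, and add a second follower with $R_2=2$, $U_2^c=(2,0)$, and $U_2^u=(3,1)$. Again $a_{ik}=d_k=1$, so $\SOL(\by,\theta')\neq\emptyset$ for every $\by$. Follower 2 always attacks $t_1$, since $3-s>s$. If follower 1 attacks $t_2$, the leader earns $3+s\leqslant4$. If it attacks $t_1$, then $s\leqslant1/2$, and the leader earns $3(1+s)$. The unique MSSE therefore has $x=(1/2,1/2)$ and value $9/2$.

However, every best-response profile has $Y^1\geqslant2>1\geqslant Y^2$. By Lemma \ref{le:1}, every HNE has $x=(1,0)$.
\end{example}

\begin{remark}
Two steps of \cite[Appendix A]{cheng} fail. Step 2 asserts that the leader's MSSE strategy minimizes $E(x)=\sum_i\max_{y_i}U_i(x,y_i,\theta')$. In Example \ref{ex:2}, $E$ equals $11/2$ at that strategy and $5$ at $(1,0)$. Step 3 asserts that a minimax strategy and a best response to it form a saddle point of a zero-sum game. This also requires the response to be maximin. In Example \ref{ex:1}, $y_1=(1,0)$ guarantees the follower $0$, whereas the value is $1/2$.
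\end{remark}

\section{Stability Analysis}

The examples separate two questions: whether the leader's strategy belongs to some HNE, and whether the Stackelberg profile is itself a HNE. We take them in turn.

\subsection{Stable Conditions}

First, consider the leader's strategy. The following theorem is proved in Appendix \ref{ap:1}.

\begin{mythm}\label{th:1}
Under Assumptions \ref{as:1} and \ref{as:2}, let $(x,\by)$ be a MSSE.

\noindent 1) Every covered target lies in the attack set of some follower.

\noindent 2) If $\Gamma_1(x)=\dots=\Gamma_n(x)$, then $x$ is a HNE strategy.

\noindent 3) In every case, $x$ becomes a HNE strategy when $R_1,\dots,R_n$ are replaced by suitable positive numbers.
\end{mythm}

By Example \ref{ex:2}, the hypothesis of 2) can be neither dropped nor replaced by $\SOL\neq\emptyset$. By 3), the only obstruction is the way in which the attacking resource is divided among the followers.

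Second, consider the whole profile. The next theorem is proved in Appendix \ref{ap:2}.

\begin{mythm}\label{th:2}
Under Assumption \ref{as:1}, let $(x,\by)$ be a MSSE at $\theta'$.

\noindent 1) If every $\Gamma_i(x)$ is a singleton, then $(x,\by)$ is a HNE.

\noindent 2) If $t_k$ is the only attacked target, then $(x,\by)$ is a HNE if and only if $t_k$ is dominant at $\theta'$.
\end{mythm}

Finally, we turn to deception, with the proof in Appendix \ref{ap:3}.

\begin{mythm}\label{th:3}
Under Assumption \ref{as:1}, let $k\in\argmax_jU_l^c(t_j)$. If $t_k$ is dominant at some $\theta'\in\Theta$, then there is a DSSE in which only $t_k$ is attacked, and every DSSE is a HNE at its parameter $\theta^*$. Otherwise, no DSSE in which only $t_k$ is attacked is a HNE.
\end{mythm}

So Claim D becomes true if ``trick'' is strengthened to mean that the followers can be led to attack $t_k$ while it is fully covered. The last sentence of Theorem \ref{th:3} shows that this strengthening is necessary.

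\subsection{Typical Cases}

\subsubsection{One Follower}
For $n=1$, the hypothesis of Theorem \ref{th:1}, part 2), always holds. This yields the following replacement for Corollaries 1 and 2 of \cite{cheng}.

\begin{corollary}
Under Assumptions \ref{as:1} and \ref{as:2} with $n=1$, the leader's strategy in any MSSE or DSSE is a HNE strategy.
\end{corollary}

This statement is essentially the single-resource case of the theorem of \cite{korzhyk}. Our argument avoids their zero-sum reduction, but it does not cover their general schedules.

\subsubsection{One Attacked Target}
Theorem \ref{th:2}, part 2), replaces Corollary 3 of \cite{cheng}. The hypothesis missing there is precisely \eqref{eq:dom}.

\subsubsection{Correct Perception}
For $\theta'=\theta_0$, MSSE and HNE are the ordinary strong Stackelberg and Nash equilibria. Theorems \ref{th:1} and \ref{th:2} then replace Corollary 4 of \cite{cheng}.

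\section{Robustness Analysis}

In this section, we show that the failure of Claim M does not depend on special payoff values. Fix $n$, $K$, and $\theta'$, and identify a game with its list of resources and unit payoffs. The games satisfying Assumptions \ref{as:1} and \ref{as:2} at $\theta'$ form an open subset of a Euclidean space. The next theorem, proved in Appendix \ref{ap:4}, refers to Lebesgue measure on this set.

\begin{mythm}\label{th:4}
For almost every such game, every MSSE $(x,\by)$ has the following properties.

\noindent 1) It is a HNE if and only if $x$ is pure, and also if and only if every $\Gamma_i(x)$ is a singleton.

\noindent 2) $\SOL(\by,\theta')\neq\emptyset$ if and only if a single target is attacked. In that case, $(x,\by)$ is a HNE if and only if this target is dominant at $\theta'$.
\end{mythm}

Hence, in almost every game with no dominant target at $\theta'$, the hypothesis of Claim M implies that its conclusion is false. For $n=1$ the hypothesis always holds, as one sees by taking $(y_1')^k$ proportional to $d_ky_1^k/a_{1k}$. Claim M thus fails for almost every one-follower game with no dominant target.

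\begin{remark}
The random instances of \cite[Section VI-A]{cheng} draw $U_i^c$ from $[0,5]$ and $U_i^u$ from $[5,10]$, so almost surely no target is dominant. With independent draws, Theorem \ref{th:4} shows that almost surely no MSSE satisfies both the hypothesis and the conclusion of Claim M. We cannot reconcile this with the agreement reported there. We have not seen the code or repeated the experiment.
\end{remark}

\section{Conclusions}

We have shown that solvability of the linear system in \cite{cheng} makes neither a MSSE a HNE nor its leader's strategy a HNE strategy. Under Assumptions \ref{as:1} and \ref{as:2}, a common attack set suffices for the second property. When a single target is attacked, its dominance is necessary and sufficient for the first. For almost all games, that is the only case in which the linear system is solvable at a MSSE.

\appendices

\section{Proof of Theorem \ref{th:1}}\label{ap:1}

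1) We redistribute wasted coverage, as is done for one attacker in \cite{kiekintveld}. To handle all followers at once, we give geometrically more of it to the targets that are worse for the leader.

Number the targets so that $v_1(x)\geqslant\dots\geqslant v_K(x)$, and let $k_i=\min\Gamma_i(x)$. By Lemma \ref{le:1},
\[
U_l(x,\by)\leqslant\textstyle\sum_iR_iv_{k_i}(x).
\]
Suppose that $x^j>0$ and that $j$ lies in no $\Gamma_i(x)$. Let $M=\max_{i,k}a_{ik}/\min_{i,k}a_{ik}$, and set $\delta_1=\varepsilon>0$ and $\delta_{k+1}=M\delta_k$. Form $\tilde x$ from $x$ by moving the amount $\delta_k$ from $t_j$ to $t_k$, for each $k\neq j$. For small $\varepsilon$, we have $\tilde x\in\Omega_l$.

For $k\in\Gamma_i(x)$, this lowers $g_i(\cdot,k)$ by $a_{ik}\delta_k$. The drop is smallest at $k_i$, because $k>k_i$ gives
\[
a_{ik}\delta_k\geqslant a_{ik}M\delta_{k_i}\geqslant a_{ik_i}\delta_{k_i}.
\]
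The targets outside $\Gamma_i(x)$, including $t_j$, remain strictly worse for follower $i$ when $\varepsilon$ is small. Hence $k_i\in\Gamma_i(\tilde x)$ for all $i$. The profile $(R_ie_{k_i})_{i\in\mathbf P}$ therefore lies in $\BR(\tilde x,\theta')$, and it gives the leader
\[
\textstyle\sum_iR_i\big(v_{k_i}(x)+d_{k_i}\delta_{k_i}\big)>U_l(x,\by).
\]
This contradicts the optimality of $(x,\by)$.

2) We use the standard device of making the leader indifferent. Let $\Gamma$ be the common attack set and $D=\sum_{k\in\Gamma}1/d_k$. Put $z_i^k=R_i/(Dd_k)$ for $k\in\Gamma$ and $z_i^k=0$ otherwise. Then $\bz\in\BR(x,\theta')$, and $d_k\sum_iz_i^k$ is a positive constant on $\Gamma$ and zero elsewhere. By 1), $\supp x\subseteq\Gamma$. So $(x,\bz)$ is a HNE by Lemma \ref{le:1}.

3) Let $m_k$ be the number of followers with $k\in\Gamma_i(x)$. Put $z_i^k=1/(m_kd_k)$ for $k\in\Gamma_i(x)$ and $z_i^k=0$ otherwise. Replace $R_i$ by $\sum_kz_i^k>0$, which changes no attack set. Now $d_k\sum_iz_i^k$ equals $1$ on $\bigcup_i\Gamma_i(x)$ and $0$ elsewhere, and we conclude as in 2).\hfill$\square$

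\section{Proof of Theorem \ref{th:2}}\label{ap:2}

1) By continuity, $\by\in\BR(x',\theta')$ for all $x'\in\Omega_l$ near $x$. So $x$ is a local maximizer of the affine function $U_l(\cdot,\by)$ on the convex set $\Omega_l$, and hence a global one.

2) Here $R_le_k$ is the unique maximizer of $U_l(\cdot,\by)$, and \eqref{eq:dom} says exactly that $\by\in\BR(R_le_k,\theta')$. If $(x,\by)$ is a HNE, then $x=R_le_k$, so \eqref{eq:dom} holds. Conversely, if \eqref{eq:dom} holds, then $(R_le_k,\by)$ is feasible in the MSSE problem. Optimality forces $x=R_le_k$, so $(x,\by)$ is a HNE.\hfill$\square$

\section{Proof of Theorem \ref{th:3}}\label{ap:3}

For all $j$ and $x$, we have $v_j(x)\leqslant R_lU_l^c(t_j)\leqslant R_lU_l^c(t_k)$. Hence
\[
U_l(x,\by)\leqslant R_lU_l^c(t_k)\textstyle\sum_iR_i\quad\text{on }\Omega_l\times\mathbf\Omega_f,
\]
a bound that is also used in \cite[Appendix B]{cheng}. If $t_k$ is dominant at $\theta'$, then the profile $x=R_le_k$, $y_i=R_ie_k$ is feasible at $\theta'$ and attains the bound. So it is a DSSE, and every DSSE attains the bound. No deviation of the leader can do better, so every DSSE is a HNE. The last assertion follows from Theorem \ref{th:2}, part 2), applied at $\theta^*$.\hfill$\square$

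\section{Proof of Theorem \ref{th:4}}\label{ap:4}

We first check that almost every game has four properties.
\begin{itemize}
\item[(a)] The $2K$ unit payoffs of each follower are distinct.
\item[(b)] For each pure $\by$, the numbers $d_kY^k$ are distinct across attacked targets.
\item[(c)] For each pure $\by$, the ratios $(\sum_ia_{ik}y_i^k)/(d_kY^k)$ are distinct across attacked targets.
\item[(d)] In every MSSE, $\by$ is pure.
\end{itemize}
Use $d_k$ and $U_l^u(t_k)$ as coordinates for the leader's payoffs. The pure profiles correspond to the $K^n$ assignments of followers to targets, so there are finitely many equalities to exclude. Each defines a semialgebraic, hence measurable, set, and we apply Fubini's theorem.

Property (a) fails only on hyperplanes. In (b) and (c), with all other coordinates fixed, equality between two targets $t_j$ and $t_k$ holds for only one value of $d_j$.

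For (d), let $\bz$ be pure with total attacks $Z^k$, and suppose that $X_{\bz}=\{x\in\Omega_l:\bz\in\BR(x,\theta')\}$ is nonempty. The leader's best value with response $\bz$ is
\[
V(\bz)=R_l\sum_kZ^kU_l^u(t_k)+\max_{x\in X_{\bz}}\sum_kd_kZ^kx^k,
\]
and the last term does not depend on the coordinates $U_l^u(t_k)$. Suppose that $\by$ is not pure in some MSSE $(x,\by)$. It is an average, with positive weights, of all pure $\bz$ with $\supp z_i\subseteq\supp y_i$ for every $i$. These lie in $\BR(x,\theta')$, so each $(x,\bz)$ is a MSSE. Two of them, $\bz$ and $\bz'$, differ in exactly one follower, and so have different vectors of total attacks. With the other coordinates fixed, the equality $V(\bz)=V(\bz')$ therefore confines $(U_l^u(t_k))_k$ to a hyperplane. Thus (d) holds almost everywhere.

Now let $(x,\by)$ be a MSSE of a game with (a)--(d).

1) If it is a HNE, then $x$ is pure by (b), (d), and Lemma \ref{le:1}. If $x$ is pure, then every $\Gamma_i(x)$ is a singleton by (a). If every $\Gamma_i(x)$ is a singleton, then $(x,\by)$ is a HNE by Theorem \ref{th:2}, part 1).

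2) Since $\by$ is pure, the support condition in $\SOL$ forces $\by'=\by$. Then \eqref{eq:sol} says that the positive ratios in (c) all equal $\lambda$. By (c), this is possible exactly when a single target is attacked. The remaining assertion is Theorem \ref{th:2}, part 2).\hfill$\square$

\end{document}
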